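# Globally Convergent Methods for the Inverse Potential Problem with Starlike Domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the recovery of a body of unit density in $\mathbb R^d$, starlike with respect to a known point, from one noisy measurement of its exterior potential. For Lipschitz bodies with known bounds, convex polytopes included, we give an iteration which needs no starting guess and encloses the body at every step. It reaches the accuracy $O(n^{-\gamma})$, for some $\gamma>0$, by solving polynomially many linear programs of size polynomial in $n$, provided the noise level $\delta$ is exponentially small in $n$. For boundaries of class $H^s$, $s>\max\{5/2,d\}$, we show that an iteratively regularised second degree method, applied to Abel means of the data, converges from the ball of equal volume at the optimal rate $|\log\delta|^{-s}$.

**Keywords:** Inverse potential problem, global convergence, iterative regularisation methods, partial balayage

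**AMS subject classification:** 35R30, 31B20, 65J20, 35R35

## 1 Introduction

The identification of a shape leads to a nonlinear equation
$$F(q)=g, \tag{1.1}$$
where $q$ describes the unknown boundary and only an approximation $g^\delta$ of the data is available. A classical example is the inverse potential problem, in which a homogeneous body is to be found from its exterior gravitational field. Novikov [20] proved in 1938 that the field distinguishes bodies which are starlike with respect to the same point, and logarithmic stability estimates can be found in [15]. These arguments compare two solutions and do not tell us how to find one. The classical existence theory treats bodies close to a given one [22, 15].

In practice (1.1) is solved by iteration [12, 16]. Hettlich and Rundell [13] proposed to update an approximation $p$ to $p+h$ by regularised solutions of the two linear equations
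$$F'[p]\tilde h=g-F(p),\qquad F'[p]h+\tfrac12F''[p](\tilde h,h)=g-F(p). \tag{1.2}$$
For the potential problem they started from the disc of the correct area and recovered shapes far from a disc. Their convergence theorem does not explain this. It requires a starting guess close to the solution and the condition
$$\|F(q)-F(p)-F'[p](q-p)\|\le C\|q-p\|\,\|F(q)-F(p)\|. \tag{1.3}$$
Hohage's logarithmic rates for the Gauß–Newton method [14] and Kaltenbacher's analysis of the second degree method [17] are also local. They rest on source or nonlinearity conditions which, as far as we know, have not been verified for general smooth shapes.

The known methods without a starting guess do not settle the matter either. Range tests [21] locate the singularities of the continued field, which for a ball is only the centre. Moment methods [11] need all power moments, while the field provides only the harmonic ones. Convex formulations of other inverse problems, such as [1], use many measurements. One can always search a net in the admissible class, but for Lipschitz boundaries and accuracy $\varepsilon$ such a net has $\exp(c\varepsilon^{1-d})$ elements.

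Our main result, Theorem 2.1, is a constructive form of Novikov's theorem for Lipschitz bodies with known bounds. We shrink an enclosing domain by repeatedly removing points which a convex relaxation of (1.1) proves to lie outside the body. In global optimisation this device is known as bound tightening [9], and in general it stalls. We show that here it does not, and that accuracy $\varepsilon$ costs only a power of $1/\varepsilon$ if the data are accurate enough. Corners and edges of any positive opening are allowed.

For smooth bodies we return to (1.2). Theorem 2.2 shows that, with Bakushinskii's penalty term [2] and a gradual release of the high frequencies of the data, the scheme converges from the starting guess used in [13]. Neither (1.3) nor a source condition is assumed.

Both proofs use families of bodies obtained by partial balayage, or equivalently by a Hele-Shaw flow. This construction, its preservation of starlikeness, and the use of equivalent bodies of lower density are classical [23, 10, 8, 4]. The radial differentiation in (3.3) is Novikov's idea. What we add is a modified family which stays away from acute corners, a quantitative proof that no solution of the relaxed problem can reach its boundary, and uniform estimates for (1.2) along the unmodified family.

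Section 2 describes the two schemes and states the theorems. The comparison bodies are constructed in section 3, and sections 4 and 5 contain the convergence proofs. In section 6 we discuss a faster variant, lower bounds and limitations. One regularity result is proved in the appendix.

## 2 Two iteration schemes

Let $d\ge2$ and $0<a<b<1$. We write $B(y,r)$ for balls, $B_r=B(0,r)$, $S=\partial B_1$ and $\hat x=x/|x|$. The fundamental solution of $-\triangle$ is $\Gamma$. The norm and inner product of $L^2(S)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_s$ is the norm of $H^s(S)$. The letters $C,c$ denote positive constants which depend only on $d$ and the a priori bounds in force.

For a positive function $q$ on $S$ with $\sup q<1$ let $D_q=\{r\theta:0\le r<q(\theta)\}$. As in [13], $F(q)$ is the normal derivative on $S$ of the solution of $\triangle u=\chi_{D_q}$ in $B_1$, $u=0$ on $S$. If $V_\varphi$ is the harmonic extension of $\varphi\in L^2(S)$, Green's formula gives
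$$(F(q),\varphi)=\int_{D_q}V_\varphi\,dx=\int_S\int_0^{q(\theta)}\Psi_\varphi(r,\theta)\,dr\,d\theta,\qquad \Psi_\varphi(r,\theta)=r^{d-1}V_\varphi(r\theta). \tag{2.1}$$
The true body is $D=D_q$, and $\|g^\delta-F(q)\|\le\delta$.

For $L>0$ let $\mathcal L$ be the set of all $q:S\to[a,b]$ such that $\log q$ is $L$-Lipschitz in the geodesic distance. With $L=b/a$ it contains every convex body between $B_a$ and $B_b$. For $a\le|x|\le b$, the smallest member of $\mathcal L$ whose closed domain contains $x$ is
$$c_x(\theta)=\max\{a,\ |x|e^{-L\operatorname{dist}(\theta,\hat x)}\}.$$
Fix $n\in\mathbb N$ and let $\mathcal H_n$ be the space of harmonic polynomials of degree at most $n$. For $p\in\mathcal L$ and $x\in\overline{D_p}$ with $|x|\ge a$ we define
$$J(x,p)=\max_{V\in\mathcal H_n,\ |V|\le1\text{ in }D_p}\Big\{\min_{c_x\le z\le p}\int_{D_z}V\,dx-(g^\delta,V)\Big\}. \tag{2.2}$$
Here $z$ runs through all measurable functions, so the minimum is taken separately on each ray, and the outer problem is concave.

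Choose $O(n^{d-1})$ directions forming a $1/n$-net of $S$, and let $X$ consist of the points $ae^{i/n}\theta$, $i\in\mathbb N_0$, in these directions. The *enclosure iteration* starts with $p_0=b$ and sets
$$p_{k+1}=\min\Big\{p_k,\ e^{(1+2L)/n}\max\{c_x: x\in X\cap\overline{D_{p_k}},\ J(x,p_k)\le 2/n\}\Big\}. \tag{2.3}$$

**Theorem 2.1** *There are $C,\gamma>0$, depending only on $d,a,b,L$, with the following property. If $q\in\mathcal L$ and $\delta|S|^{1/2}a^{-n}\le1/n$, then $q\le p_{k+1}\le p_k$ for all $k$, and*
$$\|p_n-q\|_\infty\le Cn^{-\gamma}.$$
*This remains true if the values of $J$ are computed with an error of at most $1/n$, and then $p_n$ is obtained from $O(n^{d+1})$ linear programs of size polynomial in $n$. For $\delta>0$ and the largest admissible $n$ the error is $O(|\log\delta|^{-\gamma})$.*

For the second scheme let $\bar r$ be the radius of the ball of volume $\int_Sg^\delta$. Given $p\in H^s(S)$, data $y$ and $\alpha>0$, we define the predictor $\tilde p$ and the corrector $p^+=\mathcal S_\alpha(p,y)$ as the minimisers of
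$$z\mapsto\|F(p)+T(z-p)-y\|^2+\alpha\|z-\bar r\|_s^2 \tag{2.4}$$
for $T=F'[p]$ and for $T=F'[p]+\frac12F''[p](\tilde p-p,\cdot)$, respectively. This form of (1.2) was suggested in [13, section 7] and studied in [17]. With the Abel means $P_\lambda\varphi(\theta)=V_\varphi(\lambda\theta)$ we iterate
$$p_0=\bar r,\qquad p_{k+1}=\mathcal S_\alpha(p_k,P_{\lambda_{k+1}}g^\delta),\qquad\lambda_k=\min\{1,k/n\}. \tag{2.5}$$

**Theorem 2.2** *Let $s>\max\{5/2,d\}$, $a\le q\le b$ and $\|q\|_s\le M$. There are $\delta_0,C>0$, depending only on $d,a,b,s,M$, such that for $0<\delta\le\delta_0$ the iteration (2.5) with $\alpha=\delta^2$ and $n=\lceil|\log\delta|^{d+1}\rceil$ is well defined and*
$$\|p_k-q\|\le C|\log\delta|^{-s}\qquad\text{for all }k\ge2n.$$

Note that (2.5) does not use $a$, $b$ or $M$.

## 3 Comparison bodies

We recall partial balayage [23, 10]. Let $f$ be a finite linear combination of characteristic functions of bounded open sets, with coefficients larger than one. The smallest function $u\ge0$ with $\triangle u\le1-f$ in $\mathbb R^d$ solves an obstacle problem. It is of class $C^1$, has compact support, and satisfies
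$$\triangle u=\chi_E-f,\qquad E=\{u>0\}\supseteq\{f>0\}. \tag{3.1}$$
In particular,
$$\int_EV\,dx=\int fV\,dx\quad\text{for all harmonic polynomials }V. \tag{3.2}$$
The maximum principle gives two comparison rules for continuous $w$.

(i) If $w\ge0$ on $\overline E$ and $\triangle w\le1-f$ in $E$, then $u\le w$ in $E$.

(ii) If $w$ has compact support and $\triangle w\ge1-f$ in $\{w>0\}$, then $w\le u$.

Thus $u$ and $E$ increase with $f$. If $f$ equals $A$ on a ball and vanishes elsewhere, then $E$ is the concentric ball of $A$ times the volume. Let $\psi_D$ solve $-\triangle\psi_D=1$ in $D$ and vanish outside $D$. Then $f\ge A\chi_D$ implies $u\ge(A-1)\psi_D$.

For a bounded starlike set $D_z$ the distribution $\mu_z=-x\cdot\nabla\chi_{D_z}$ is the positive measure given by
$$\int H\,d\mu_z=\int_SH(z(\theta)\theta)\,z(\theta)^d\,d\theta .$$
If $f$ is nonincreasing along rays, (i) gives $u(x)\le\kappa^2u(x/\kappa)$ for $\kappa\ge1$. Hence $E$ is starlike. Writing $\mu_E$ for its measure, we obtain
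$$v:=2u-x\cdot\nabla u=-r^3\partial_r(u/r^2)\ge0,\qquad\triangle v=\mu_E+x\cdot\nabla f. \tag{3.3}$$
So $v$ is superharmonic in $E$ and vanishes outside $E$.

We also use a consequence of Harnack's inequality and the interior gradient estimate: if $w\ge0$ and $|\triangle w|\le C$ in $B(y,4\ell)$, then
$$w+\ell|\nabla w|\le C(w(y)+\ell^2)\quad\text{in }B(y,\ell). \tag{3.4}$$

For $f=(1+\varepsilon)\chi_D$ the boundary of $E$ can remain attached to acute corners of $D$ (compare [19]). We detach it by adding mass on thin sectors, which keeps $f$ nonincreasing along rays. Put $A_0=(2/a)^d$.

**Lemma 3.1** *Let $q\in\mathcal L$ and let $\varepsilon>0$ be small. There is an open set $\Sigma'\subseteq S$ such that, with $Y=\{r\theta:\theta\in\Sigma',\,0<r<1\}$, the sets $E_A$ belonging to*
$$f_A=A\chi_D+(16/a)^d\chi_Y,\qquad1+\varepsilon\le A\le A_0,$$
*contain the $\varepsilon^2$-neighbourhood of $\operatorname{supp}f_A$. Moreover $|E_{1+\varepsilon}\setminus D|\le C\varepsilon^{\gamma_0}$ with $\gamma_0=\gamma_0(d,a,b,L)>0$.*

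**Proof:** Let $\omega$ and $G$ be the harmonic measure and the Green function of $D$ with pole $0$. We use two standard facts on Lipschitz domains [5, 18]. The part of $\partial D$ over a cap of radius $2r$ about $\hat x$, $x\in\partial D$, has harmonic measure at most $Cr^{d-2}G((1-r)x)$. A subset of $\partial D$ of harmonic measure $t$ has area at most $Ct^{\gamma_0}$, where $0<\gamma_0\le1$.

Let $u^*,E^*$ belong to $(1+\varepsilon)\chi_D$ and put $r=\varepsilon^2$. Let $\Sigma$ be the set of $\theta$ for which $B(q(\theta)\theta,r)\not\subseteq E^*$, and let $\Sigma'$ be its open $r$-neighbourhood in $S$. The maximum principle gives $G\le C\psi_D\le Cu^*/\varepsilon$ outside $B_{a/2}$. By (3.4), therefore, $G((1-r)q(\theta)\theta)\le Cr^2/\varepsilon$ for $\theta\in\Sigma$.

The set $\Sigma'$ is covered by $Cr^{1-d}$ caps of radius $2r$ with centres in $\Sigma$. So the part of $\partial D$ over $\Sigma'$ has harmonic measure at most $Cr/\varepsilon=C\varepsilon$, and $|\Sigma'|\le C\varepsilon^{\gamma_0}$. The volume estimate follows from (3.2) with $V=1$.

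Every point of $\overline Y\setminus B_{a/2}$ lies within $3r$ of a point $t\theta$ with $\theta\in\Sigma$ and $a/2\le t\le1-r$. Since $B(t\theta,ar/4)\subseteq Y$, we have $B(t\theta,4r)\subseteq E_A$. Also $B_a\subseteq E_A$. Thus $E_A$ contains the $r$-neighbourhood of $\overline Y$, and in particular that of $q(\theta)\theta$ for $\theta\in\Sigma$. For the other points of $\partial D$ we use $E^*\subseteq E_A$. $\square$

For smooth bodies no correction is needed. After rescaling, the comparison bodies then produce exactly the Abel means of the data. The following result is proved in the appendix.

**Theorem 3.2** *Let $s_1>2$ be a non-integer, $a\le q\le b$ and $\|q\|_{C^{s_1}}\le M$. There are functions $q_\lambda:S\to[a,b]$, $0\le\lambda\le1$, with $q_0$ constant and $q_1=q$, such that*
$$F(q_\lambda)=P_\lambda F(q),\qquad\|q_\lambda-q_{\lambda'}\|_{L^1}\le C|\lambda-\lambda'|,\qquad\|q_\lambda\|_{C^\sigma}\le C_\sigma\quad(\sigma<s_1).$$

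## 4 Convergence of the enclosure iteration

We slide the bodies $E_A$ of Lemma 3.1 towards $D$. The main point is that the test (2.2) rejects all points near the boundary of any $E_A$ which contains the current enclosure. We assume the hypotheses of Theorem 2.1 throughout. For $V\in\mathcal H_n$ with $|V|\le1$ in $B_a$ we have $\|V\|\le|S|^{1/2}a^{-n}$, and hence
$$\Big|(g^\delta,V)-\int_DV\,dx\Big|\le1/n. \tag{4.1}$$

**Lemma 4.1** *There are $m_1\ge3$ and $m_2$, depending only on $d,a,b,L$, such that the following holds for small $\varepsilon$, $h=\varepsilon^{m_1}$ and $n\ge h^{-m_2}$. Let $q\le p\in\mathcal L$ and $(1+h)D_p\subseteq E_A$. If $x\in\overline{D_p}$, $|x|\ge a$ and $J(x,p)\le3/n$, then $\operatorname{dist}(x,\partial E_A)>4h$.*

**Proof:** Write $u,v,E$ for the objects belonging to $f_A$, and fix a constant $R_0\ge4$ with $\overline E\subseteq B_{R_0}$. Suppose that $y\in\partial E$ and $|x-y|\le4h$. Put $t=t(\theta)=|\theta-\hat y|$. Since $p(\hat y)\le|y|$, the Lipschitz bounds give
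$$\big|z(\theta)-|y|\big|\le C(h+t)\qquad\text{whenever }c_x\le z\le p. \tag{4.2}$$
The proof has three parts. We first find a mixture of domains with almost the same field as $D$. Then we show that $\partial E$ is smooth near $y$. Finally we test the mixture on all scales between $h$ and $\varepsilon^2$. The constants $C,c$ do not depend on $m_1$ or $m_2$.

a) By (4.1) and the minimax theorem there is a finite convex combination $\rho=\sum\lambda_i\chi_{D_{z_i}}$, $c_x\le z_i\le p$, with
$$\Big|\int V(\rho-\chi_D)\,dx\Big|\le\frac5n\sup_{D_p}|V|\qquad(V\in\mathcal H_n).$$
By the Hahn–Banach theorem there is a signed measure $\vartheta$ on $\overline{D_p}$, of total variation at most $5/n$, such that $\rho-\chi_D-\vartheta$ annihilates $\mathcal H_n$. The potential of $\rho-\chi_D-\vartheta$ is $O(2^{-n})$ outside $B_3$, by the expansion of $\Gamma$ in harmonic polynomials. It is $O(h^{-d})$ outside $(1+h/4)D_p$.

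A point outside $(1+h/3)D_p$ is joined to the exterior of $B_3$ by a chain of $O(|\log h|)$ balls along the outward ray, with geometrically growing radii. The three balls inequality therefore bounds the potential at that point by $Ch^{-d}2^{-cnh^{C}}$. We add the potential of $\vartheta$ and use the interior gradient estimate. If $m_2$ is large, we find that $w=\Gamma*(\rho-\chi_D)$ satisfies
$$|w|+|\nabla w|\le h^{d+3}\quad\text{in }\overline{B_{R_0}}\setminus(1+h/2)D_p. \tag{4.3}$$

Let $\mu=\sum\lambda_i\mu_{z_i}$ and $W=r\partial_rw-2w$, so that $\triangle W=\mu-\mu_q$. Take a cut-off function $\zeta$ supported in $(1+3h/4)D_p$ and equal to one on $(1+h/2)D_p$, with $|\nabla^j\zeta|\le Ch^{-j}$ for $j\le2$. For bounded harmonic $H$ in $E$ we obtain
$$\Big|\int H\,d(\mu-\mu_q)\Big|=\Big|\int W\triangle(\zeta H)\Big|\le Ch^{d+1}\sup_E|H|. \tag{4.4}$$

b) Put $\tilde u=u+Aw$ and $\tilde v=2\tilde u-r\partial_r\tilde u=v-AW$. By (3.3) we have $-\triangle\tilde v\ge\mu$ in $E$. By (4.3) both $\tilde u$ and $\tilde v$ are $O(h^2)$ in $\overline{B_{R_0}}\setminus E$. Hence $\tilde v\ge-Ch^2$ in $B_{R_0}$. Integrating $\tilde v=-r^3\partial_r(\tilde u/r^2)$ inwards gives $\tilde u\ge-Ch^2$ in $B_{R_0}\setminus B_{a/2}$. Since $\triangle\tilde u$ is bounded, (3.4) yields
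$$\tilde v\le C\ell\quad\text{in }B(y,3\ell),\qquad h\le\ell\le c. \tag{4.5}$$

We claim that for a small constant $\sigma_0$ and $h/\sigma_0\le\ell_0\le c$, the set $B(y,\ell_0)\setminus E$ is not contained in any slab $\{x':|(x'-y)\cdot e|\le\sigma_0\ell_0\}$, $|e|=1$. Suppose it is, and put $\ell=\sigma_0\ell_0$. The outward ray from $y$ misses $E$, so $|e\cdot\hat y|\le\sigma_0$. The ball $B'=B(y+(\ell+\ell_0/4)e,\ell_0/4)$ lies in $E$. Consider the directions with
$$(\theta-\hat y)\cdot e\ge t/2,\qquad C_1\ell\le t\le\ell_0/C_1,$$
where $C_1$ is a large constant. By (4.2), the points $z_i(\theta)\theta$ then lie in $B'$, within $Ct$ of $y$ and at distance at least $ct$ from $\partial B'$. At these points the Green function of $B'$ with pole $y+2\ell e$ is at least $c\ell t^{1-d}$. A nonnegative superharmonic function dominates the Green potential of its Riesz measure, so
$$\tilde v(y+2\ell e)+Ch^2\ge c\,\ell\log\frac1{C_1^2\sigma_0}.$$
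For small $\sigma_0$ this contradicts (4.5), and the claim follows.

Now we use Caffarelli's theorem [3], together with the higher regularity from [7]. For every $\sigma_0>0$ there are $\varrho_0,\varrho_1,C>0$ with the following property. Let $U\ge0$ solve $\triangle U=\chi_{\{U>0\}}$ in $B_1$ with $0\in\partial\{U>0\}$, and suppose that $B_{\varrho_0}\cap\{U=0\}$ lies in no slab $\{|x'\cdot e|\le\sigma_0\varrho_0\}$. Then in $B_{\varrho_1}$ the set $\{U>0\}$ is one side of a graph of $C^3$ norm at most $C$.

By Lemma 3.1 this applies to $U=\varepsilon^{-4}u(y+\varepsilon^2\,\cdot\,)$. By (4.2), $E$ contains the ball $B(y-\tau\hat y,c\tau)$ for $Ch\le\tau\le c$. Taking for $\tau$ a small multiple of $\varepsilon^2$, we see that the outer normal $\nu$ of $E$ at $y$ satisfies $\nu\cdot\hat y\ge c$. Hence on a cap $t\le r_1=c\varepsilon^2$ the radial function $R$ of $E$ has a bounded gradient, and its graph is uniformly of class $C^3$ on the scale $\varepsilon^2$.

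c) For $h\le\ell\le r_1$ choose $\eta\ge0$ supported in $\{t\le\ell/2\}$, with $\int_S\eta R^d\,d\theta=1$ and $|\nabla^j\eta|\le C\ell^{1-d-j}$ for $j\le3$. Let $H\ge0$ be the Perron solution in $E$ with boundary values $\eta(\hat x')$, $x'\in\partial E$.

The function $v$ is the Green potential in $E$ of the measure $\mu_f=-r\partial_rf_A\ge A\mu_q$. If $\Phi$ is a smooth extension of the boundary values, then $H-\Phi$ is the Green potential of $\triangle\Phi$. Thus (3.3) gives
$$A\int H\,d\mu_q\le\int H\,d\mu_f=\int\Phi\,d\mu_f+\int v\triangle\Phi=\int\Phi\,d\mu_E=1.$$
Since $H\le Ch^{1-d}$ and $A\ge1+\varepsilon$, it follows from (4.4) that
$$\int H\,d\mu\le1-\varepsilon/2. \tag{4.6}$$

We now bound the left hand side from below. Schauder's estimates give $|\nabla H|\le C\ell^{-d}$ near the smooth part of $\partial E$. Moreover, $H$ dominates the Poisson integral of $\eta$ in a smooth subdomain of diameter comparable to $\varepsilon^2$ which shares this part of the boundary. The Poisson kernel of such a domain is at least $c$ times the distance to the boundary, divided by the $d$-th power of the distance to the pole. After decreasing the constant in $r_1$, (4.2) therefore gives, for $z=z_i(\theta)$,
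$$z^dH(z\theta)-R^d\eta\ \ge\ \begin{cases}-C\ell^{-d}(R-z),&t\le\ell,\\ c\,t^{-d}(R-z),&\ell<t\le r_1,\\ 0,&t>r_1.\end{cases}$$
With $\bar z=\sum\lambda_iz_i$ we conclude from (4.6) that
$$\varepsilon+\int_{\ell<t\le r_1}\frac{R-\bar z}{t^d}\,d\theta\le\frac{C_2}{\ell^d}\int_{t\le\ell}(R-\bar z)\,d\theta,\qquad h\le\ell\le r_1, \tag{4.7}$$
with a constant $C_2\ge1$.

Put $\gamma_1=1/C_2$, multiply (4.7) by $\gamma_1\ell^{\gamma_1-1}$ and integrate over $h\le\ell\le r_1$. As $d-\gamma_1\ge1$, we obtain
$$\varepsilon(r_1^{\gamma_1}-h^{\gamma_1})+\int_{h<t\le r_1}\frac{R-\bar z}{t^d}(t^{\gamma_1}-h^{\gamma_1})\,d\theta\le\int_{t\le r_1}(R-\bar z)\max\{t,h\}^{\gamma_1-d}\,d\theta .$$
The terms with $t^{\gamma_1-d}$ cancel. Since $0\le R-\bar z\le C(h+t)$, there remains
$$\varepsilon(r_1^{\gamma_1}-h^{\gamma_1})\le h^{\gamma_1}\int_{t\le r_1}\frac{R-\bar z}{\max\{t,h\}^d}\,d\theta\le Ch^{\gamma_1}|\log h|.$$
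With $r_1=c\varepsilon^2$ and $m_1=3+1/\gamma_1$ this is false for small $\varepsilon$. $\square$

**Proof of Theorem 2.1.** Let $q\le p_k\in\mathcal L$. For $x\in X\cap\overline D$ the function $z=q$ is admissible in (2.2). So $J(x,p_k)\le1/n$ by (4.1), and $x$ is retained even if $J$ is computed inexactly. Given $\theta$, take the nearest direction of the net and the outermost point $x\in X\cap\overline D$ in that direction. Then $c_x(\theta)\ge e^{-(1+2L)/n}q(\theta)$. Hence $q\le p_{k+1}\le p_k$, and clearly $p_{k+1}\in\mathcal L$.

For the error estimate we may assume that $n$ is large. Put $\varepsilon=n^{-1/m}$ with a large constant $m$, and $h=\varepsilon^{m_1}$. Suppose that
$$(1+h)D_{p_k}\subseteq E_A. \tag{4.8}$$
This holds for $k=0$ and $A=A_0$, because $B_2\subseteq E_{A_0}$.

Every retained point $x$ has $J(x,p_k)\le3/n$. The same bound holds for each $x'\in\partial D_{c_x}$, since $c_{x'}\le c_x$. Lemma 4.1 and the starlikeness of $E_A$ give $(1+4h)D_{c_x}\subseteq E_A$. As $1/n$ is much smaller than $h$, we obtain $(1+3h)D_{p_{k+1}}\subseteq E_A$.

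Let $u_A,v_A$ belong to $f_A$. The function $v_A\ge0$ is harmonic in $B_a$, and $v_A(0)=2u_A(0)\ge2\varepsilon\psi_D(0)$. Thus $v_A\ge c\varepsilon$ in $B_{a/2}$. It is superharmonic in the Lipschitz domain $(1+3h)D_{p_{k+1}}$, so Harnack chains of length $O(|\log h|)$ give $v_A\ge h^C$ in $(1+2h)D_{p_{k+1}}$. Integrating (3.3) along rays, we find
$$u_A\ge h^{C_3}\quad\text{in }(1+h)D_{p_{k+1}}\setminus B_a.$$
For $A'\le A$, rule (i) gives $u_A\le u_{A'}+(A-A')(R_0^2-|x|^2)/(2d)$ in $E_A$. Hence (4.8) holds with $k+1$ in place of $k$ and $\max\{1+\varepsilon,A-h^{C_3+1}\}$ in place of $A$.

For large $m$ we have $nh^{C_3+1}\ge A_0$, and therefore $D_{p_n}\subseteq E_{1+\varepsilon}$. Lemma 3.1 gives $\|p_n-q\|_{L^1}\le C\varepsilon^{\gamma_0}$. Both functions are uniformly Lipschitz, so $\|p_n-q\|_\infty\le C\varepsilon^{\gamma_0/d}$. This is the asserted estimate with $\gamma=\gamma_0/(md)$.

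It remains to discretise (2.2). The domains $D_p$ satisfy a uniform interior cone condition, so Markov's inequality gives $|\nabla V|\le Cn^2\sup_{D_p}|V|$ in $D_p$. We may therefore impose the constraint on $V$, take the minimum over each ray and integrate over $S$ on grids of width $cn^{-3}$. This changes $J$ by at most $1/(2n)$. With one auxiliary variable per ray, the result is a linear program with $O(n^{3d})$ variables and constraints. Its coefficients are needed only to $O(n)$ digits, since $\|V\|\le Ca^{-n}$. Each of the $n$ steps uses $O(n^d)$ such programs. $\square$

## 5 Convergence of the second degree method

Differentiation of (2.1) gives
$$(F'[p]h,\varphi)=\int_Sh\,\Psi_\varphi(p,\cdot)\,d\theta,\qquad(F''[p](\tilde h,h),\varphi)=\int_S\tilde hh\,\partial_r\Psi_\varphi(p,\cdot)\,d\theta .$$
In place of (1.3) we show that regularisation with $\alpha=e^{-2N}$ resolves the length $1/N$, and that at this resolution $F$ is almost linear for displacements smaller than $1/N$. Both facts come from one estimate in a ball.

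**Lemma 5.1** *Let $V,H\in C(\overline{B_1})$ be harmonic with $|V|\le H$, and let $\theta\in S$, $0<t\le1/4$ and $\Lambda\ge1$.*

a) *If $V$ is a polynomial of degree at most $\Lambda/t$, then $|V(r\theta)|\le C(d,\Lambda)H((1-t)\theta)$ for $r\ge0$ with $|r-1|\le\Lambda t$.*

b) *In general, $|V((1-2t)\theta)|\le C(d)\big(e^{-\Lambda t/2}H((1-t)\theta)+e^\Lambda\sup_{B_{1/2}}|V|\big)$.*

**Proof:** Let $\phi$ be the angle between $\theta$ and $\theta'$. Poisson's formula extends $f(\zeta)=V(\zeta\theta)$ holomorphically to $|\zeta|<1$:
$$f(\zeta)=\frac1{|S|}\int_S\frac{(1-\zeta^2)V(\theta')\,d\theta'}{(1-\zeta e^{i\phi})^{d/2}(1-\zeta e^{-i\phi})^{d/2}}.$$
For $|\zeta|\le1-t$ and $\xi=|1-\zeta|/t\ge1$ we have $|1-(1-t)e^{\pm i\phi}|\le3\xi|1-\zeta e^{\pm i\phi}|$ and $|1-\zeta^2|\le2\xi(1-(1-t)^2)$. Comparing the kernels gives
$$|f(\zeta)|\le C\,(|1-\zeta|/t)^{d+1}H((1-t)\theta),\qquad|\zeta|\le1-t. \tag{5.1}$$
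This proves a) for $r\le1-t$. For $r>1-t$, let $k$ be the degree of $V$ and apply the maximum principle in $|\zeta|\ge1-t$, including $\infty$, to
$$f(\zeta)\Big(\frac{1-t}\zeta\Big)^k\Big(\frac t{\zeta-1+2t}\Big)^{d+1}.$$
By (5.1) this function is bounded by $CH((1-t)\theta)$ on the circle $|\zeta|=1-t$, where $|1-\zeta|\le3|\zeta-1+2t|$.

For b), apply the three circles theorem with radii $1/4$, $1-2t$, $1-t$ to $f(\zeta)(t/(1-\zeta))^{d+1}$. On the inner circle, Poisson's formula in $B_{1/2}$ bounds it by $Cm$, where $m=\sup_{B_{1/2}}|V|$. With $H_0=H((1-t)\theta)$ we obtain $|f(1-2t)|\le CH_0^{1-\kappa}m^\kappa$ for some $\kappa\in[t/2,1)$. Finally, $H_0^{1-\kappa}m^\kappa\le e^{-\kappa\Lambda}H_0+e^\Lambda m$. $\square$

Let $\Pi_K$ be the orthogonal projection onto the spherical harmonics of degree at most $K$. Adjoints are taken in $L^2(S)$. In the next two lemmas $q$ is any function with $a\le q\le b$ and $\|q\|_{C^2}\le M_1$, and we write $D=D_q$ and $F'=F'[q]$.

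**Lemma 5.2** *Let $N$ be large.*

a) *For each $\varphi\in L^2(S)$ there is $\varphi^\sharp\in L^2(S)$ with $|\partial_r^j\Psi_\varphi(r,\theta)|\le CN^j\varphi^\sharp(\theta)$ for $j\le2$ and $|r-q(\theta)|\le1/N$, and with*
$$\|\varphi^\sharp\|\le C\big(\|\Pi_KF'^*\varphi\|+e^{-N}\|\varphi\|\big),\qquad K=CN. \tag{5.2}$$

b) *For all $z\in H^s(S)$,*
$$\|z\|\le C\big(N^{-s}\|z\|_s+e^{N/2}\|F'z\|\big). \tag{5.3}$$

**Proof:** Let $\nu$ be the outer normal. Choose $\varrho\le1/2$ such that balls of radius $2\varrho$ touch $\partial D$ from both sides at every point. We use two standard $L^2$ estimates [18]. The norm of a harmonic function on a surface parallel to $\partial D$ is bounded by that of its boundary values. The norm on $\partial D$ of the gradient of a single layer potential is bounded by that of its density.

a) Let $Q$ be the part of $V_\varphi$ of degree at most $CN$, with $C$ so large that $|V_\varphi-Q|\le e^{-N}\|\varphi\|$ in $B_{(1+b)/2}$. Let $H$ be harmonic in $D$ with boundary values $|Q|$. Lemma 5.1 a), in the interior balls of radius $\varrho$ and with $t=1/N$, gives
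$$|Q(x+\tau\nu)|\le CH(x-\varrho\nu/N),\qquad x\in\partial D,\ |\tau|\le2/N.$$
By Harnack's inequality the right hand side changes by a bounded factor when $x$ moves by $4/N$. Thus, for $x=q(\theta)\theta$, we have $|V_\varphi|\le C\varphi^\sharp(\theta)$ in $B(x,2/N)$, where
$$\varphi^\sharp(\theta)=H(x-\varrho\nu/N)+e^{-N}\|\varphi\|.$$
Interior estimates give the bounds for $\partial_r^j\Psi_\varphi$, and also $\|F'^*\varphi\|_1\le CN\|\varphi^\sharp\|$. Consequently
$$\|\varphi^\sharp\|\le C\big(\|F'^*\varphi\|+e^{-N}\|\varphi\|\big)\le C\big(\|\Pi_KF'^*\varphi\|+\tfrac NK\|\varphi^\sharp\|+e^{-N}\|\varphi\|\big),$$
and (5.2) follows if $K/N$ is a large constant.

b) We may assume that $z$ is smooth. Put $U(x)=\int_S\Gamma(x-q(\theta)\theta)\,q^{d-1}z\,d\theta$ and $G=B_3\setminus\overline D$. For $2\le|x|\le4$ we have $|U(x)|=|(F'z,\Gamma(x-\cdot))|\le C\|F'z\|$. Let $m$ be the supremum of $|U|+|\nabla U|$ over the points of $G$ at distance at least $\varrho/2$ from $D$. The three balls inequality along outward rays gives $m\le C\|F'z\|^\kappa\|z\|^{1-\kappa}$ with a fixed $\kappa\in(0,1)$.

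Let $H$ be harmonic in $G$ with boundary values $|\nabla U|$. Lemma 5.1 b), applied to the components of $\nabla U$ in the exterior balls with $\Lambda=\kappa N/4$, yields
$$|\nabla U(x+2t\varrho\nu)|\le C\big(e^{-\Lambda t/2}H(x+t\varrho\nu)+e^\Lambda m\big),\qquad x\in\partial D,\ 0<t\le\tfrac14.$$
Here $e^\Lambda m\le Ce^{-\kappa N/4}(\|z\|+e^{N/2}\|F'z\|)$. We square, integrate over $x$ and $t$, and use Poincaré's inequality to obtain
$$\|U\|_{H^1(G)}\le CN^{-1/2}\big(\|z\|+e^{N/2}\|F'z\|\big).$$
By the trace theorem and Dirichlet's principle, the same bound holds in $H^1(D)$. By the jump relation it then holds for $\|z\|_{-1/2}$. We insert this into $\|z\|\le k^{1/2}\|z\|_{-1/2}+k^{-s}\|z\|_s$, with $k$ a small multiple of $N$, and obtain (5.3). $\square$

Put $\beta=(d+1)/2$, fix $\sigma\in(\beta,s)$, and define $|z|_N=\|z\|+N^{-\sigma}\|z\|_\sigma$. Sobolev's inequality gives $N\|z\|_\infty\le CN^\beta|z|_N$.

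**Lemma 5.3** *Assume in addition that $\|q\|_t\le M_1$, where $t=\sigma$ or $t=s$, and that $0\le\bar r\le1$. There are $c_0,C_0>0$ such that the following holds for large $N$ and $\alpha=e^{-2N}$. If $\|y-F(q)\|\le e^{-N}$ and $\epsilon:=|p-q|_N\le c_0N^{-\beta}$, then*
$$|\mathcal S_\alpha(p,y)-q|_N\le C_0\big(N^{-t}+N^{2\beta}\epsilon^3\big). \tag{5.4}$$

**Proof:** We first consider any operator $T$ which satisfies, for all $\varphi$,
$$|T^*\varphi-F'^*\varphi|\le\eta\varphi^\sharp\ \text{ on }S,\qquad|(F(q)-F(p)-T(q-p),\varphi)|\le\rho\|\varphi^\sharp\|,$$
where $\eta$ is a small constant. We claim that the minimiser $\hat p$ of (2.4) satisfies
$$|\hat p-q|_N\le C(N^{-t}+\rho). \tag{5.5}$$

By absorption, (5.2) holds with $T$ in place of $F'$. Hence, by the Hahn–Banach theorem, every $f$ with $|(f,\varphi)|\le\kappa\|\varphi^\sharp\|$ for all $\varphi$ can be written as
$$f=Tw+f',\qquad w=\Pi_Kw,\qquad\|w\|+e^N\|f'\|\le C\kappa. \tag{5.6}$$
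In particular $\|w\|_s\le CN^s\kappa$. The same decomposition with $F'$ in place of $T$, applied to $f=(F'-T)z$ with $\kappa=\eta\|z\|$, gives $F'(z-w)=Tz+f'$. We apply (5.3) to $z-w$ and absorb $C\eta\|z\|$. This shows that (5.3) also holds with $T$ in place of $F'$.

Now use (5.6) for $f=F(q)-F(p)-T(\Pi_Nq-p)$, with $\kappa=\rho+CN^{-t}$, and put $z=\Pi_Nq+w$. Then $|z-q|_N\le C\kappa$, and the functional (2.4) at $z$ is at most $Ce^{-2N}N^{2s}\kappa^2$. Its value at $\hat p$ is no larger, so
$$\|\hat p-z\|_s+e^N\|T(\hat p-z)\|\le CN^s\kappa.$$
By (5.3) for $T$ we get $\|\hat p-z\|\le C\kappa$, and interpolation gives (5.5).

For the predictor, Lemma 5.2 a) and Taylor's formula in (2.1) allow $\eta=Cc_0$ and $\rho=CN^\beta\epsilon^2$. Thus
$$\tilde\epsilon:=|\tilde p-q|_N\le C(N^{-t}+N^\beta\epsilon^2).$$
For the corrector we can then take $\eta=C(c_0+N^{\beta-\sigma})$. With $h=q-p$, the remainder $F(q)-F(p)-Th$ equals
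$$\Big(F(q)-F(p)-F'[p]h-\tfrac12F''[p](h,h)\Big)+\tfrac12F''[p](q-\tilde p,h).$$
So we can take $\rho=C(N^{2\beta}\epsilon^3+N^\beta\epsilon\tilde\epsilon)$, and (5.5) gives (5.4). $\square$

**Proof of Theorem 2.2.** The assumption on $s$ allows us to choose $\max\{2,\beta\}<\sigma<s_1<s-(d-1)/2$ with $s_1\notin\mathbb N$. Then $q$ is bounded in $C^{s_1}$, and the functions $q_\lambda$ of Theorem 3.2 are uniformly bounded in $C^2$ and in $H^\sigma$. Put $N=|\log\delta|$. Since $\|P_\lambda g^\delta-F(q_\lambda)\|\le e^{-N}$, Lemma 5.3 applies to each $q_\lambda$ with $t=\sigma$. We may assume that $C_0c_0^2\le1/4$.

Splitting at the degree $N$ and using $\|\Pi_Nf\|\le CN^{(d-1)/2}\|f\|_{L^1}$, we find
$$|q_{\lambda_{k+1}}-q_{\lambda_k}|_N\le C\big(N^{(d-1)/2}/n+N^{-\sigma}\big)\le\tfrac12c_0N^{-\beta}$$
for large $N$. Also $|p_0-q_0|_N\le C\delta$. Suppose that $|p_k-q_{\lambda_k}|_N\le\frac12c_0N^{-\beta}$. Then $0<p_k<1$, and (5.4) gives
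$$|p_{k+1}-q_{\lambda_{k+1}}|_N\le C_0N^{-\sigma}+\tfrac14c_0N^{-\beta}\le\tfrac12c_0N^{-\beta}.$$
By induction this bound holds for all $k$.

For $k\ge n$ the target is $q$ itself, and we can use $t=s$. Then $|p_{k+1}-q|_N\le C_0N^{-s}+\frac14|p_k-q|_N$, and hence
$$|p_k-q|_N\le2C_0N^{-s}\qquad(k\ge2n). \tag{5.7}$$
This proves the theorem. $\square$

## 6 A variation and some limitations

The cubic term in (5.4) permits a much shorter schedule if bounds for $q$ are known.

**Theorem 6.1** *Let $q$ be as in Theorem 2.2 and $1<\kappa<3s/(s+d+1)$. There is $N_0$, depending only on $d,a,b,s,M,\kappa$, such that the following holds for $0\le\delta\le e^{-N_0}$. Let $p^{(0)}$ be the iterate $p_{2n}$ of Theorem 2.2 for the noise level $e^{-N_0}$, and put*
$$N_{k+1}=\min\{N_k^\kappa,|\log\delta|\},\qquad p^{(k+1)}=\mathcal S_{\exp(-2N_{k+1})}(p^{(k)},g^\delta).$$
*Then $\|p^{(k)}-q\|\le CN_k^{-s}$ for all $k$.*

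**Proof:** We show that $|p^{(k)}-q|_{N_k}\le2C_0N_k^{-s}$, which is (5.7) for $k=0$. With $N=N_{k+1}$, the induction hypothesis gives $\epsilon=|p^{(k)}-q|_N\le2C_0N^{-s/\kappa}$. The bound on $\kappa$ and $s>\beta$ imply $s/\kappa>\beta$ and $3s/\kappa-2\beta>s$. For large $N_0$ we therefore have $\epsilon\le c_0N^{-\beta}$ and $N^{2\beta}\epsilon^3\le N^{-s}$, and Lemma 5.3 completes the induction. $\square$

For exact data the convergence thus has R-order at least $\kappa$, which can be taken close to three for large $s$. For the predictor alone the same argument gives $\kappa<2s/(s+\beta)$. With noisy data the final accuracy is reached after $O(\log\log|\log\delta|)$ steps.

The logarithmic rates cannot be avoided, as a standard example shows. Let $q_\pm=(a+b)/2\pm\varepsilon Y$ with $Y=\operatorname{Re}(\theta_1+i\theta_2)^k$. The rotation by $2\pi/k$ in the first two coordinates preserves both domains, and the rotation by $\pi/k$ exchanges them. So $F(q_+)-F(q_-)$ has no components of degree below $k$, and its norm is at most $Cb^k$. Take $k$ proportional to $|\log\delta|$.

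With $\varepsilon=c/k$ we see that no method has a worst case error below $c|\log\delta|^{-1}$ on $\mathcal L$. With $\varepsilon\|Y\|=ck^{-s}$ we see that the rate in Theorem 2.2 is optimal whenever $M>\|(a+b)/2\|_s$.

Several questions remain open. The exponent $\gamma$ in Theorem 2.1 is not explicit, and we claim neither that it is optimal nor that (2.3) is fast in practice. Both schemes need a known centre. Theorem 2.2 does not cover the frozen versions of (1.2). Since our comparison bodies rely on the positivity and scaling properties of Laplace's equation, the results say nothing about the scattering problem treated in [13].

## Appendix: Proof of Theorem 3.2

For $0<\lambda<1$ let $u_\lambda$ and $E_\lambda$ belong to $f_\lambda=\lambda^{-d}\chi_{\lambda D}$, and let $q_\lambda$ be the radial function of $E_\lambda$. Let $E_1=D$, and let $E_0$ be the centred ball of volume $|D|$. Comparison with balls gives $a\le q_\lambda\le b$. By (3.2),
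$$\int_{E_\lambda}V\,dx=\int_DV(\lambda x)\,dx$$
for all harmonic polynomials $V$. As $P_\lambda$ is selfadjoint, this means $F(q_\lambda)=P_\lambda F(q)$.

*Dependence on $\lambda$.* For $a/4\le\lambda'\le\lambda$, scaling and monotonicity give $(\lambda'/\lambda)E_\lambda\subseteq E_{\lambda'}$. All the $E_\lambda$ have the same volume, so the $L^1$ estimate follows in this range.

Now let $\lambda,\lambda'\le a/4$. We include $\lambda=0$ by taking for $f_0$ the point mass $|D|$ at the origin and $u_0=\Gamma*(f_0-\chi_{E_0})$. With $\zeta\in C_0^\infty(B_a)$ equal to one on $B_{a/2}$, put
$$w=u_\lambda-u_{\lambda'}-\zeta\,\Gamma*(f_\lambda-f_{\lambda'}).$$
Then $\triangle w=\chi_{E_\lambda}-\chi_{E_{\lambda'}}+f$, where $f$ is supported in $B_a$ and $|f|\le C|\lambda-\lambda'|$. On the symmetric difference of the two sets, $\operatorname{sign}w=\chi_{E_\lambda}-\chi_{E_{\lambda'}}$. Kato's inequality $\int\operatorname{sign}(w)\triangle w\le0$ therefore bounds its volume by $C|\lambda-\lambda'|$.

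*Regularity for $\lambda<1$.* Let $L$ be the Lipschitz constant of $\log q$. A plane rotation $O$ by the angle $t$ satisfies $OD\subseteq e^{L|t|}D$. By (i),
$$u_\lambda(O^{-1}x)\le e^{2L|t|}u_\lambda(e^{-L|t|}x).$$
Hence $q_\lambda\in\mathcal L$. Differentiating at $t=0$ gives $|Zu_\lambda|\le Lv_\lambda$ for each field $Z=x_i\partial_j-x_j\partial_i$, with $v_\lambda$ as in (3.3).

Comparison with the interior touching balls of $D$ gives $\operatorname{dist}(\lambda D,\partial E_\lambda)\ge c(1-\lambda)$. In $E_\lambda\setminus\lambda\overline D$ the functions $Zu_\lambda$ and $v_\lambda>0$ are harmonic, and both vanish on $\partial E_\lambda$. On a level set of $u_\lambda/|x|^2$, with radial function $R$, implicit differentiation gives $Z\log R=Zu_\lambda/v_\lambda$.

We now argue as in [3, 7], in balls of radius $c(1-\lambda)$. The boundary Harnack principle makes this bounded quotient Hölder continuous up to the Lipschitz boundary. Letting the level tend to zero, we see that its boundary value is $Z\log q_\lambda$. By [7, Theorem 1.1], such a quotient is of class $C^{k,\gamma}$, with an estimate, whenever the boundary is of class $C^{k,\gamma}$, $k\ge1$. Each application gains one derivative, and after scaling we obtain
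$$\|q_\lambda\|_{C^k}\le C_k(1-\lambda)^{1-k},\qquad k\ge1. \tag{A.1}$$

*Approximation near $\lambda=1$.* For $\|p-q\|_{C^{s_1}}\le a/2$ define
$$\Phi(p)(\theta)=|\nabla\psi_{D_p}(p(\theta)\theta)|\,\big(1+|\nabla\log p(\theta)|^2\big)^{1/2}.$$
Schauder's estimates and Hopf's lemma give $\|\Phi(p)\|_{C^{s_1-1}}\le C$ and $\Phi(p)\ge c$, and $\Phi(p)\in C(S)$ depends continuously on $p$. For a function $\phi$ on $S$ let $[\phi]_p$ be the measure $H\mapsto\int_SH(p\theta)\,\phi\,p^{d-1}d\theta$. Then
$$\triangle\psi_{D_p}=-\chi_{D_p}+[\Phi(p)]_p,\qquad\partial_t\chi_{D_{p(t)}}=[p'(t)]_{p(t)}.$$

Let $I_K$ be the de la Vallée Poussin means on $S$ [6]. They have finite rank and satisfy
$$\|I_K\phi\|_{C^{s_1}}\le CK\|\phi\|_{C^{s_1-1}},\qquad\|\phi-I_K\phi\|_\infty\le CK^{1-s_1}\|\phi\|_{C^{s_1-1}}.$$
By Peano's theorem, the equation $p'=I_K\Phi(p)$, $p(0)=q$, has a solution in the above ball for $0\le t\le c_1/K$. It satisfies $|p'-\Phi(p)|\le\eta\Phi(p)$ with $\eta=CK^{1-s_1}$. For large $K$ we have $\eta\le1/2$, so that $p$ increases.

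For $\kappa=1\pm\eta$, the function $w=\kappa\int_0^\tau e^{\kappa(\tau-t)}\psi_{D_{p(t)}}dt$ is positive exactly on $D_{p(\tau)}$, and
$$\triangle w=\chi_{D_{p(\tau)}}-e^{\kappa\tau}\chi_D+\int_0^\tau e^{\kappa(\tau-t)}[\kappa\Phi(p)-p']_{p(t)}\,dt .$$
The last term is nonpositive for $\kappa=1-\eta$ and nonnegative for $\kappa=1+\eta$.

For $\lambda$ near $1$ put $t_\lambda=d|\log\lambda|$, $K=\lfloor c_1/(2t_\lambda)\rfloor$ and $\tau=t_\lambda/\kappa$. The set $E_\lambda/\lambda$ belongs to the density $e^{t_\lambda}\chi_D$. Rules (i) and (ii) therefore give
$$p\big(t_\lambda/(1+\eta)\big)\le q_\lambda/\lambda\le p\big(t_\lambda/(1-\eta)\big).$$
Since $p'$ is bounded, we conclude that
$$\|q_\lambda-\lambda p(t_\lambda)\|_\infty\le C\eta t_\lambda\le C(1-\lambda)^{s_1},\qquad\|p(t_\lambda)\|_{C^{s_1}}\le C. \tag{A.2}$$

*Conclusion.* Away from $\lambda=1$ the asserted bound follows from (A.1). Near $\lambda=1$, Jackson's theorem with (A.1) and (A.2) bounds the uniform distance of $q_\lambda$ from the polynomials of degree $j$ by
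$$\min\big\{C\big(j^{-s_1}+(1-\lambda)^{s_1}\big),\ C_k\big(j(1-\lambda)\big)^{-k}\big\}.$$
Let $\sigma<\sigma'<s_1$. If $1-\lambda\le j^{-\sigma'/s_1}$, the first entry is $O(j^{-\sigma'})$. Otherwise the second entry is $O(j^{-\sigma'})$, provided $k$ is large. Bernstein's inverse theorem [6] now gives $\|q_\lambda\|_{C^\sigma}\le C_\sigma$. $\square$
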